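# What a T-Net Is Worth: Near-Tight Bottleneck Bounds for PointNet with Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

PointNet pools more than once. Its alignment networks (T-Nets) inspect the cloud and transform the points before the final max pooling, and the theory in the original paper leaves this step out. We determine, up to a logarithm, how many pooled channels alignment can save.

Fix $m\ge2$, and consider uniform approximation to a small error $\epsilon$ of Hausdorff 1-Lipschitz functions on clouds of at most $n$ points in $[0,1]^m$, where $n\ge10$. A network with continuous point features and any number of continuous T-Nets, with $D$ outputs in total, needs
$$\Omega\big(\min\{\epsilon^{-m},\ n+n^2/(D+1)\}\big)$$
pooled channels. This holds for one explicit target that is invariant under rigid motions. A single T-Net that predicts a rotation matrix attains the bound within a factor $O(\log(1/\epsilon))$. It attains it within a constant factor when $1/\epsilon$ is polynomial in $n$ and $D\le n^{1-\Omega(1)}$. Continuity causes the trade-off: a discontinuous T-Net that predicts one angle needs only $O(n\log(1/\epsilon))$ channels.

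## 1. Introduction

In this paper we study the approximation power of the complete PointNet architecture of Qi, Su, Mo and Guibas [1]. Their analysis concerns networks of the form $\gamma(\mathrm{MAX}_{x\in S}\,h(x))$. They prove universality by giving each voxel its own channel, which takes order $\epsilon^{-m}$ channels for a Lipschitz target. They also show that $K$ channels see at most $K$ critical points, and they call $K$ the bottleneck dimension.

The network they train does more. Two T-Nets, inspired by spatial transformers [2], pool the cloud and return a $3\times3$ and a $64\times64$ matrix. The features pooled later therefore depend on the whole cloud. A lower bound for a single pooling layer does not apply to such a network. The difference could be large, since in related search problems one round of feedback reduces a quadratic number of tests to a nearly linear number.

We show that the value of alignment is governed by the number $D$ of real numbers that the T-Nets return. Unless a network spends a constant fraction of the voxel count, it must satisfy
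$$K\,(D+1)\ \ge\ n^2/82 .$$
The size of the perceptrons and the number of T-Nets play no part in this bound. Conversely, a $p\times p$ feature transform can make use of order $p^2$ outputs, even though each point receives only a $p$-dimensional vector, and even if the matrix must be orthogonal.

Our contributions, for fixed $m\ge2$ and worst-case error, are these:

- We prove a lower bound on the total bottleneck of max-pooling networks with continuous alignment, for an explicit rigid-invariant target.
- We construct a PointNet with one orthogonal feature transform that matches the bound up to a logarithm. The match is up to a constant when $1/\epsilon$ is polynomial in $n$ and $D\le n^{1-\Omega(1)}$.
- We show that the term $n^2/(D+1)$ disappears if the T-Net may be discontinuous.

## 2. Related Work

**Latent Dimension of Set Networks.** For sum pooling, $2nm+1$ channels give universality [4] and $m(n-1)$ are necessary [5]. The answer for $m=1$ is $n$ [3]. The lower bounds use topology to force a collision between two fixed, separated families of inputs. We follow that general plan, and our marker points play a role like the labels in [5].

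For max pooling, Wagstaff et al. [3] give a linear lower bound for exact representation, and Bueno and Hylton [6] study which functions can be approximated. Sarangi et al. [7] bound the dimension of embeddings that preserve inclusion. These results do not address feedback. Bhattacharyya [8] proves nearly linear lower bounds for stacked sum pooling with finite precision. We make no precision assumption.

**Orders and Group Testing.** On a finite ground set, a max-pooled channel reports the first point of the cloud in some order. The quadratic cost of fixed orders goes back to Dushnik [9]; see Kierstead [10] for refinements. It reappears in cascaded group testing [11] and in a related model [12]. With unrestricted adaptivity, linearly many cascaded tests are optimal [11], and schemes with few stages are studied in [13]. For Boolean tests, two stages already give a nearly linear count [14].

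Thus the combinatorics of the two extremes, no feedback and unrestricted feedback, is known. To our knowledge the trade-off between them, in terms of the dimension of continuous feedback, is new. Our construction uses the screening step of [14] and the codes of Kautz and Singleton [15].

**Continuity of Alignment.** Dym, Lawrence and Siegel [16] show that continuous canonicalization is impossible for several groups acting on point clouds. A T-Net need not canonicalize in order to be useful, so their result does not bound the bottleneck. Our bound holds whatever continuous function the T-Net computes.

## 3. Problem Statement

Fix $m\ge2$. Let $\mathcal X_n$ be the space of nonempty subsets of $[0,1]^m$ with at most $n$ points. It is compact under the Euclidean Hausdorff distance $d_H$. Clouds of exactly $n$ points, as used in [1], are dense in it. The two conventions therefore give the same uniform error for continuous networks and Lipschitz targets.

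An *aligned network* with $s\ge0$ T-Nets computes
$$\mathbf u_i=\underset{x\in S}{\mathrm{MAX}}\ H_i(x,a_1,\dots,a_{i-1})\in\mathbb R^{K_i}\qquad(1\le i\le s+1),$$
$$a_i=T_i(\mathbf u_1,\dots,\mathbf u_i)\in\mathbb R^{D_i}\qquad(1\le i\le s),$$
and outputs $\gamma(\mathbf u_1,\dots,\mathbf u_{s+1})$. Here MAX is the coordinatewise maximum. The maps $H_i$ and $T_i$ are continuous, and $\gamma$ is arbitrary. The *bottleneck* is $K=\sum K_i$ and the *alignment dimension* is $D=\sum D_i$. At test time, the classifier of [1] is an aligned network with $K=3\cdot1024$ and $D=3^2+64^2$.

Let $K^*(n,\epsilon,D)$ be the least $K$ such that every 1-Lipschitz $f:\mathcal X_n\to\mathbb R$ is uniformly within $\epsilon$ of some aligned network with bottleneck at most $K$ and alignment dimension at most $D$. The whole network may depend on $f$.

Positive constants $c,C,\epsilon_0$ depend only on $m$ unless we say otherwise.

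## 4. Alignment on Point Sets

### 4.1. Properties of Alignment Networks

The lower bound rests on three properties.

- **Sparse evidence.** Once the alignment is fixed, each channel is determined by one point.
- **Narrow feedback.** All that a point learns about the other points passes through $D$ real numbers.
- **Continuity.** If an adversary chooses the cloud as a continuous function of a guessed alignment, then by Brouwer's theorem some guess is correct.

### 4.2. A Matching Architecture

For upper bounds we use the restricted form of alignment found in [1]. A *matrix PointNet of size $p$* has a point embedding $\phi:[0,1]^m\to\mathbb R^p$ and computes
$$A=T\Big(\underset{x\in S}{\mathrm{MAX}}\ h_0(\phi(x))\Big)\in\mathbb R^{p\times p},\qquad \text{output}=\gamma\Big(\underset{x\in S}{\mathrm{MAX}}\ h(A\phi(x))\Big).$$
When its maps are continuous, it is an aligned network with $D=p^2$. Its bottleneck counts both pooling layers. Our construction has three modules.

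**Screening.** The first pooling layer finds $O(n)$ candidate voxels that include all the occupied ones.

**Load Balancing.** The T-Net divides the candidates into order $p^2$ groups of similar size. The rows of $A$ hold coefficients of polynomials, whose signs tell each point its group.

**Decoding within Groups.** A group with $k\approx n/p^2$ points is decoded by about $k^2$ channels. This gives about $n^2/p^2$ channels in all.

### 4.3. Theoretical Analysis

**The limit of alignment.** T-Nets are intended for targets that do not depend on pose, so we choose such a target:
$$F(S)=\frac17\min_{x,y,z,z'\in S}\Big\{\big|(y-x)-\tfrac14(z'-z)\big|+\operatorname{diam}S-|z'-z|\Big\}.$$
It vanishes when $S$ has a chord that is parallel to a diameter and one quarter as long. It is invariant under rigid motions. It is also 1-Lipschitz, since passing to nearest points of a cloud at distance $d$ changes the braces by at most $2d+d/2+2d+2d<7d$.

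**Theorem 1.** *Let $m\ge2$, $n\ge10$ and $0<\epsilon\le\epsilon_0$. If an aligned network with alignment dimension $D$ approximates $F$ within $\epsilon$ on $\mathcal X_n$, then its bottleneck satisfies*
$$K\ \ge\ \min\Big\{c\,\epsilon^{-m},\ \frac1{82}\Big(n+\frac{n^2}{D+1}\Big)\Big\}.$$

All proofs are in the supplementary material. For fixed features, the idea is a counting argument in the style of [9]. Take $k$ grid sites, none of which is the top site of any channel. One of them beats the others in at most $K/k$ channels. Adding the top sites of those channels hides it, and uses $k+K/k$ points in all.

With alignment, all these choices must vary continuously with a parameter in $\mathbb R^D$. Interpolating between complete solutions multiplies the number of points by $D+1$, which yields only $K\gtrsim n^2/(D+1)^2$. We make the individual choices switch in general position, so that a whole family of choices costs $D$ *additional* points. Only the hidden site has to be replicated $D+1$ times. The cost becomes about $k+(D+1)K/k$, which gives the right dependence on $D$.

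**Attaining the limit.** One T-Net suffices. Its output can satisfy exactly the orthogonality that [1] encourages with a regularizer.

**Theorem 2.** *Let $n\ge1$, $p\ge m$, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. There are continuous $\phi,h_0,T,h$, with $T$ taking values in $SO(p)$, whose bottleneck is*
$$K\le C\min\Big\{\epsilon^{-m},\ nL+\frac{n^2}{p^2}\,\mu\Big\},\qquad \mu=\min\Big\{L,\ \Big(1+\frac{L}{\log(2+n/p^2)}\Big)^2\Big\},$$
*such that for every 1-Lipschitz $f$ some continuous $\gamma$ makes the matrix PointNet approximate $f$ within $\epsilon$ on $\mathcal X_n$.*

By uniform approximation on compact sets, the maps can be replaced by ReLU perceptrons. This adds an arbitrarily small amount to the error and to the deviation from orthogonality.

**Corollary 3.** *Let $n\ge10$ and $0<\epsilon\le\epsilon_0$. For all $D\ge0$, with $E=\min\{\epsilon^{-m},\,n+n^2/(D+1)\}$,*
$$cE\ \le\ K^*(n,\epsilon,D)\ \le\ CE\log(1/\epsilon).$$
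*If also $D+1\le n^{1-\alpha}$ and $\epsilon\ge n^{-1/\alpha}$ for a fixed $\alpha\in(0,1)$, then, with constants depending on $m$ and $\alpha$,*
$$K^*(n,\epsilon,D)=\Theta\Big(\min\Big\{\epsilon^{-m},\ \frac{n^2}{D+1}\Big\}\Big).$$

**The role of continuity.** Theorem 1 fails if the T-Net may jump, even with $D=1$.

**Theorem 4.** *Let $n\ge1$ and $0<\epsilon\le1/2$. Allow $T$ to be discontinuous and $\gamma$ to be arbitrary, and keep $\phi,h_0,h$ continuous. Then every 1-Lipschitz $f$ is approximated within $\epsilon$ on $\mathcal X_n$ by a matrix PointNet of size $m+2$ with bottleneck at most $Cn\log(1/\epsilon)$, whose T-Net only rotates one fixed coordinate plane.*

## 5. Space Complexity Analysis

Table 1 specializes the results to $m=3$ and $n\approx\epsilon^{-2}$, the number of points needed to sample a surface at resolution $\epsilon$. The bounds concern all clouds of that size, whether or not they lie on a smooth surface.

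| Alignment | Optimal bottleneck |
|---|---|
| none | $\Theta(\epsilon^{-3})$ |
| $3\times3$ and $64\times64$ | $\Theta(\epsilon^{-3})$ |
| $p\times p$, with $3\le p\le\epsilon^{-1/2}$ | $\Theta(\epsilon^{-3})$ |
| $p\times p$, with $p\approx\epsilon^{-\theta}$ and fixed $\theta\in(1/2,1)$ | $\Theta(\epsilon^{-4+2\theta})$ |
| $p\times p$, with $p\ge\epsilon^{-1}$ | $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$ |
| one angle, discontinuous | $O(\epsilon^{-2}\log(1/\epsilon))$ |

**Table 1. Bottleneck in 3D as $\epsilon\to0$.** With transforms of any fixed size, the voxel construction of [1] is optimal up to a constant.

These statements are asymptotic and concern worst-case error. Their constants are too weak to judge the trained network of [1] at $n=1024$. The upper bounds count pooled channels, and they do not control the size or conditioning of the perceptrons.

## 6. Conclusion

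For worst-case approximation of Lipschitz set functions, $D$ continuous alignment outputs divide the quadratic cost of max pooling by order $D+1$, up to a logarithm. This holds between the voxel count and the linear floor, and one orthogonal feature transform realizes it. Outside the range in the second part of Corollary 3, a gap of at most $O(\log(1/\epsilon))$ remains.

## References

[1] C. R. Qi, H. Su, K. Mo, L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. CVPR, 2017.

[2] M. Jaderberg, K. Simonyan, A. Zisserman, K. Kavukcuoglu. Spatial transformer networks. NeurIPS, 2015.

[3] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[4] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.

[5] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

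[6] C. Bueno, A. Hylton. On the representation power of set pooling networks. NeurIPS, 2021.

[7] S. Sarangi, Y. Sverdlov, N. Dym, A. De. Monotone and separable set functions: characterizations and neural models. NeurIPS, 2025.

[8] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[9] B. Dushnik. Concerning a certain set of arrangements. Proc. AMS 1, 1950.

[10] H. Kierstead. On the order dimension of 1-sets versus k-sets. J. Combin. Theory A 73, 1996.

[11] W. Mirza, N. Karamchandani, N. Balachandran. Cascaded group testing. arXiv:2405.17917.

[12] M. Klonowski, D. Kowalski, D. Pajak. Generalized framework for group testing: queries, feedbacks and adversaries. arXiv:2112.01340.

[13] D. McMorrow, N. Karamchandani, S. Jaggi. Small-error cascaded group testing. arXiv:2601.11945.

[14] A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. SIAM J. Comput., 2005.

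[15] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory, 1964.

[16] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077.

[17] P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.

[18] P. Halmos. Normal dilations and extensions of operators. Summa Brasil. Math., 1950.

# Supplementary

## A. Overview

Sec. B proves Theorem 1, Sec. C proves Theorem 2, and Sec. D proves Corollary 3 and Theorem 4. Symbols introduced in Sec. B are local to it. We write $t_+=\max(t,0)$ and $\operatorname{clip}(t)=\min(t_+,1)$.

## B. Proof of Theorem 1 (Sec. 4.3)

Put $\delta=15\epsilon$. A *collision* is a pair $S,S'\in\mathcal X_n$ with the same pooled vectors at every stage, such that $F(S)=0$ and $F(S')\ge\delta/7$. Since $\delta/7>2\epsilon$, a network that approximates $F$ within $\epsilon$ has no collision.

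### B.1. A Continuous Family of Clouds

Let $z_0=(0,\frac12,\dots,\frac12)$, $z_1=z_0+e_1$ and $e=e_1/4$. Let $B_0$ be the closed ball of radius $1/20$ about $z_0+\frac38e_1$, and let $B_1=B_0+e$.

Set $M=\lfloor1/(40\delta\sqrt m)\rfloor-1$, and take $\epsilon_0$ small enough that $M\ge1$. In particular $\delta\le1/80$. The ball $B_0$ contains a cube of side $(4M+4)\delta$, which we identify with $[0,4M+4]^m$ by measuring in units of $\delta$. The *sites* are $V=\{4,8,\dots,4M\}^m$. Their number is $N=M^m\ge c\epsilon^{-m}$.

Let $o=(0,\dots,0)$ and $o'=(0,\dots,0,4M+4)$ in these coordinates. For each site $v$, take two polygonal paths parametrized by $[0,1]$:
$$\pi_v:\ o\to(v_1-1,v_2,\dots,v_{m-1},0)\to(v_1-1,v_2,\dots,v_m)\to v,$$
$$\pi'_v:\ o'\to(v_1+1,v_2,\dots,v_{m-1},4M+4)\to(v_1+1,v_2,\dots,v_m)\to v.$$
For weights $\ell,\rho\in[0,1]^V$, define the cloud
$$S(\ell,\rho)=\{z_0,z_1,o,o'+e\}\cup\{\pi_v(\ell_v):v\in V\}\cup\{\pi'_v(\rho_v)+e:v\in V\}.$$
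It depends continuously on the weights and has at most $4+|\operatorname{supp}\ell|+|\operatorname{supp}\rho|$ points. It contains $v$ when $\ell_v=1$, and it contains the *marker* $v+e$ when $\rho_v=1$.

**Lemma 5.** *If $\ell_v=\rho_v=1$ for some $v$, then $F(S(\ell,\rho))=0$. If $\ell$ and $\rho$ have disjoint supports, then $F(S(\ell,\rho))\ge\delta/7$.*

*Proof.* The pair $\{z_0,z_1\}$ has length $1$, and every other pair has length less than $0.7$. For the first claim, take $(x,y,z,z')=(v,v+e,z_0,z_1)$.

For the second claim, the braces in the definition of $F$ are at least $0.3$ unless $\{z,z'\}=\{z_0,z_1\}$. In that case, after possibly swapping $x$ and $y$, they equal $|y-x-e|$. Comparing first coordinates shows that this is at least $0.075$ unless $x\in B_0$ and $y\in B_1$. So it suffices to show that $\pi_u$ and $\pi'_v$ stay at least one unit apart when $u\ne v$, and that each base point is at least one unit from all paths of the other kind.

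The first segment of a path of either kind, including its base point, is at least four units from every path of the other kind, by the last coordinate. On the remaining segments, the first coordinate modulo 4 lies in $[-1,0]$ for $\pi_u$ and in $[0,1]$ for $\pi'_v$. It equals $-1$ and $1$, respectively, on the middle segments. This settles every case that involves a middle segment. The last segments lie within one unit of $u$ and of $v$, which are at least four units apart. ∎

### B.2. The Linear Bound

This is the usual adversary argument for set disjointness.

**Lemma 6.** *If $K<N$ and $K+6\le n$, there is a collision.*

*Proof.* Start with the set $Y$ consisting of $z_0,z_1,o,o'+e$ and the two *ends* $v,v+e$ of every site. All sites are initially open.

Process the scalar channels one at a time, in stage order. The values recorded so far determine the alignment used by the current channel. Choose a maximizer $y$ of that channel over $Y$ and record its value. If $y$ is an end of an open site, close the site and delete its other end from $Y$. A chosen maximizer is never deleted later.

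At the end, let $S'$ consist of the four fixed points and the surviving ends of the closed sites. Since $K<N$, some site is open. Add both its ends to $S'$ to obtain $S$. Both clouds have at most $K+6$ points, lie in every version of $Y$, and contain every chosen maximizer. By induction over the stages, both produce the recorded values. Lemma 5 shows that they form a collision. ∎

### B.3. Many Continuous Choices at an Additive Cost

The next lemma is a general-position argument, in the spirit of the coverings in [17]. The excess in (c) is $D$ for all the choices together.

**Lemma 7.** *Let $B\subset\mathbb R^D$ be a compact cube (a point if $D=0$). Let $J$ be finite, $1\le r\le|V|$ and $\eta>0$. Let $g_{j,v}:B\to\mathbb R$ be continuous for $j\in J$ and $v\in V$, and let $g_j^{(r)}(a)$ be the $r$-th largest of the numbers $g_{j,v}(a)$. There are continuous $w_{j,v}:B\to[0,1]$ such that, at every $a\in B$:*

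*(a) for each $j$, at least $r$ of the weights $w_{j,v}$ equal $1$;*

*(b) if $w_{j,v}>0$, then $g_{j,v}\ge g_j^{(r)}-\eta$;*

*(c) for each $J'\subseteq J$, at most $r|J'|+D$ pairs $(j,v)\in J'\times V$ have $w_{j,v}>0$.*

*Proof.* Approximate each $g_{j,v}$ within $\eta/8$ by a polynomial, and add a constant $\xi_{j,v}\in(-\eta/8,\eta/8)$. Call the result $\tilde g_{j,v}$. We claim that for almost every $\xi$,
$$\#\{(j,v):\tilde g_{j,v}(a)\ge\tilde g_j^{(r)}(a)\}\le r|J|+D\quad\text{for all }a\in B.\tag{1}$$

Suppose (1) fails at $a$, and let $E_j=\{v:\tilde g_{j,v}(a)=\tilde g_j^{(r)}(a)\}$. At most $r-1$ values strictly exceed the $r$-th largest, so $\sum_j(|E_j|-1)\ge D+1$. Choose a representative $v_j$ in each $E_j$, and $D+1$ distinct pairs $(j,v)$ with $v\in E_j\setminus\{v_j\}$.

The ties say that the vector of the $D+1$ differences $\xi_{j,v}-\xi_{j,v_j}$ lies in the image of $B$ under a polynomial map into $\mathbb R^{D+1}$. That map depends only on the chosen indices, and its image has measure zero. The differences form a surjective linear function of $\xi$, so $\xi$ lies in a null set. There are finitely many choices of indices, which proves the claim. Fix a $\xi$ satisfying (1).

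For some $\tau\in(0,\eta/2)$, the bound (1) still holds with the threshold lowered to $\tilde g_j^{(r)}(a)-\tau$. Otherwise, take violations with $\tau\to0$. Along a subsequence the same $r|J|+D+1$ pairs occur and the points $a$ converge, and the limit contradicts (1).

Now set
$$w_{j,v}=\operatorname{clip}\big(1+(\tilde g_{j,v}-\tilde g_j^{(r)})/\tau\big).$$
Property (a) is immediate. Property (b) holds because the values, and hence their order statistics, moved by at most $\eta/4$. Property (c) holds for $J'=J$ by the choice of $\tau$. It follows for other $J'$ because each omitted index has at least $r$ positive weights. ∎

### B.4. The Fixed-Point Argument

**Lemma 8.** *Let $K,k\ge1$ be integers and put $\lambda=(K+D)/k+1$. If*
$$K+D+k\le N\qquad\text{and}\qquad k+3D+5+2\lambda(D+1)\le n,$$
*then there is a collision.*

*Proof.* Let $\mathbf a(S)\in\mathbb R^D$ be the concatenated T-Net outputs on $S$. This map is continuous on $\mathcal X_n$, so its image lies in a compact cube $B$. Write the scalar channels of all stages as $h_j(x,a)$ for $1\le j\le K$. Each of them ignores the blocks of $a$ produced at or after its own stage.

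Fix $\eta\in(0,1/2]$. We build a cloud for each $a\in B$. All the weights below are continuous functions of $a$, and each assertion about them holds at every $a$.

*Step 1: top sites.* Apply Lemma 7 to the scores $h_j(v,a)$, with $r=1$ and tolerance $\eta$. Call the weights $t_{j,v}$, and put $t_v=\max_jt_{j,v}$. At most $K+D$ sites have $t_v>0$, so at least $k$ sites have $t_v=0$.

*Step 2: a crowd that avoids the top sites.* Apply the lemma to the single family of scores $-t_v$, with $r=k$ and tolerance $1/2$. Call the weights $c_v$. At least $k$ of them equal $1$, at most $k+D$ are positive, and
$$c_v>0\ \Longrightarrow\ t_v\le\tfrac12.\tag{2}$$

*Step 3: winners within the crowd.* Let $H$ bound $|h_j(v,a)|$ over all $j$, $v\in V$ and $a\in B$. Apply the lemma to the scores
$$h_j(v,a)-(8H+4)(\tfrac12-c_v)_+,$$
with $r=1$ and tolerance $\eta$. Call the weights $w_{j,v}$. A site with $c_v=1$ scores at least $-H$, while a site with $c_v\le1/4$ scores at most $-H-1$. Hence $w_{j,v}>0$ implies
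$$c_v>\tfrac14\quad\text{and}\quad h_j(v,a)\ge h_j(x,a)-\eta\ \text{ for every site $x$ with }c_x\ge\tfrac12.\tag{3}$$
The loads $W_v=\sum_jw_{j,v}$ have sum at most $K+D$.

*Step 4: the sites to hide.* Some site with $c_v=1$ has $W_v\le(K+D)/k=\lambda-1$. Apply the lemma to the single family $-W_v-2\lambda(1-c_v)$, with $r=1$ and tolerance $1$. Call the weights $\sigma_v$. At least one equals $1$ and at most $D+1$ are positive. A positive weight has score at least $-\lambda$, so
$$\sigma_v>0\ \Longrightarrow\ W_v\le\lambda\ \text{ and }\ c_v\ge\tfrac12.\tag{4}$$

*Step 5: the cloud.* Select the channels that these sites win by setting
$$\beta_j=\max_v\ \min\{2\sigma_v,\ (2w_{j,v}-1)_+\}\in[0,1].$$
By (4), a site with $\sigma_v>0$ has $w_{j,v}>1/2$ for at most $2\lambda$ channels. Thus at most $2\lambda(D+1)$ channels have $\beta_j>0$. Define
$$\ell_v=\max\Big\{\operatorname{clip}(4c_v),\ \max_j\min(\beta_j,t_{j,v})\Big\},\qquad \rho_v=(2\sigma_v-1)_+ .$$
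Lemma 7(c), applied to Step 1 with $J'=\{j:\beta_j>0\}$, gives
$$|\operatorname{supp}\ell|\le(k+D)+\big(2\lambda(D+1)+D\big).$$
Also $|\operatorname{supp}\rho|\le D+1$. By hypothesis, the cloud $S_a=S(\ell,\rho)$ lies in $\mathcal X_n$.

*Step 6: a correct guess.* The map $a\mapsto\mathbf a(S_a)$ is continuous from $B$ to $B$. By Brouwer's theorem it has a fixed point. Evaluate all the weights at that point $a$.

Let $X=\{v:\sigma_v>1/2\}=\operatorname{supp}\rho$. Let $\ell'$ equal $0$ on $X$ and $\ell$ elsewhere, and put
$$S^\eta=S(\ell,\rho),\qquad S'^\eta=S(\ell',\rho).$$
By (4), $\ell=1$ on $X$, so $S^\eta=S'^\eta\cup X$. Some site has $\sigma_v=1$ and hence $\ell_v=\rho_v=1$. Lemma 5 gives $F(S^\eta)=0$ and $F(S'^\eta)\ge\delta/7$.

We claim that for each channel $j$ and each $x\in X$, some $y\in S'^\eta$ has $h_j(y,a)\ge h_j(x,a)-\eta$. Choose $v$ with $w_{j,v}=1$.

- If $v\notin X$, then $\ell'_v=1$ by (3). The point $y=v$ works by (3) and (4).
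- If $v\in X$, then $\beta_j=1$. Choose a site $y$ with $t_{j,y}=1$, so that $\ell_y=1$. By (2) we have $c_y=0$, and then $y\notin X$ by (4). Thus $y\in S'^\eta$. By Step 1, its value is within $\eta$ of the maximum over all sites.

Since $a=\mathbf a(S^\eta)$, we have shown that for every $j$,
$$0\le\max_{x\in S^\eta}h_j(x,\mathbf a(S^\eta))-\max_{x\in S'^\eta}h_j(x,\mathbf a(S^\eta))\le\eta.$$

*Step 7: the limit.* Let $\eta\to0$ along a sequence on which $S^\eta\to S$ and $S'^\eta\to S'$ in $\mathcal X_n$. By continuity, $F(S)=0$ and $F(S')\ge\delta/7$. Moreover, every channel has the same maximum on $S$ and $S'$ when it is evaluated at the alignment $\mathbf a(S)$.

The first stage uses no alignment, so the two clouds have the same $\mathbf u_1$ and therefore the same $a_1$. They then have the same $\mathbf u_2$ and $a_2$, and so on by induction. They form a collision. ∎

### B.5. Choosing the Parameters

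Suppose there is no collision, and put $Z=n+n^2/(D+1)$. Since $n\ge10$, Lemma 6 gives
$$K\ge\min\{N,n-5\}\ge\min\{N,n/2\}.$$
If $n\ge N/2$, this gives $K\ge N/4$. If $n<N/2$ and $D+1>n/40$, it gives $K\ge n/2\ge Z/82$.

There remains the case $n<N/2$ and $D+1\le n/40$. Suppose that $K\le N/2$ and $K\le n^2/(20(D+1))$, and take $k=\lceil n/2\rceil$. Then $K+D+k\le N$ and $\lambda\le2K/n+2$. Therefore
$$k+3D+5+2\lambda(D+1)\le\frac n2+\frac n5+10(D+1)\le n,$$
and Lemma 8 gives a collision. So $K>N/2$ or $K>n^2/(20(D+1))\ge Z/82$.

In every case $K\ge\min\{N/4,\,Z/82\}$, which proves Theorem 1. ∎

## C. Proof of Theorem 2 (Sec. 4.3)

### C.1. Reduction to Active Voxels

Let $G=2\lceil2\sqrt m/\epsilon\rceil$, and divide the unit cube into $G^m$ closed voxels $Q_v$. Colour them by the parities of their $m$ indices. Each of the $2^m$ colours has $N=(G/2)^m$ voxels, and $\log N=\Theta(L)$.

With $d_v(x)=G\cdot\operatorname{dist}_\infty(x,Q_v)$, define on $\mathbb R^m$
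$$b_v=(1-6d_v)_+,\qquad \bar b_v=\operatorname{clip}(2-6d_v).$$
Then $\bar b_v=1$ wherever $b_v>0$. Within one colour, the functions $\bar b_v$ have disjoint supports.

Call $v$ *active* for $S$ if $b_v(x)>0$ for some $x\in S$. Each colour has at most $n$ active voxels. The sets $\{b_v>0\}$ cover the cube and have diameter at most $\epsilon/3$. So clouds with the same active voxels are within $\epsilon/3$ of each other.

**Lemma 9.** *Let $\mathbf u:\mathcal X_n\to\mathbb R^K$ be continuous, and suppose that $\mathbf u(S)$ determines the active voxels of $S$. Then every 1-Lipschitz $f$ is within $\epsilon$ of $\gamma\circ\mathbf u$ for some continuous $\gamma$.*

*Proof.* By compactness, there is $\kappa>0$ such that $|\mathbf u(S)-\mathbf u(S')|\ge\kappa$ whenever $d_H(S,S')\ge\epsilon$. Put
$$\gamma(z)=\min_{S'\in\mathcal X_n}\big\{f(S')+(\sqrt m/\kappa)\,|z-\mathbf u(S')|\big\}.$$
This function is Lipschitz. At $z=\mathbf u(S)$, the term $S'=S$ equals $f(S)$. Terms with $d_H(S,S')<\epsilon$ are at least $f(S)-\epsilon$. All other terms are at least $f(S)$, because $d_H\le\sqrt m$. ∎

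Taking $A=I$ and one channel $b_v$ for each voxel gives the bound $C\epsilon^{-m}$. It remains to prove the other bound.

### C.2. Two Test Designs

These facts are standard [14, 15]. We include their proofs for completeness.

**Lemma 10.** *Let $N\ge2$, $n\ge1$ and $k\ge2$.*

*(a) There is a family $\mathcal A$ of $O(n\log N)$ subsets of $[N]$ with the following property. For each $W$ with $|W|\le n$, fewer than $n$ elements $v\notin W$ are such that every member containing $v$ meets $W$.*

*(b) There is a family $\mathcal E_k$ of $O\big(k^2\min\{\log N,\lceil\log N/\log k\rceil^2\}\big)$ subsets of $[N]$ with the following property. Whenever $|W|\le k$ and $v\notin W$, some member contains $v$ and misses $W$.*

*Proof.* (a) Form a random set by including each element independently with probability $1/(2n)$. For disjoint $W,W'$ with $|W|\le n$ and $|W'|=n$, it misses $W$ and meets $W'$ with probability at least $\frac12(1-e^{-1/2})>\frac16$. There are at most $(N+1)^{2n}$ such pairs. By a union bound, some $O(n\log N)$ sets serve all of them.

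(b) With inclusion probability $1/(k+1)$, a random set serves a given pair $(v,W)$ with probability at least $1/(e(k+1))$. A union bound gives $O(k^2\log N)$ sets.

For the other estimate, let $t=\lceil\log N/\log k\rceil$ and choose a prime $P\in(kt,2kt]$. Assign to the elements $v$ distinct polynomials $g_v$ over $\mathbb F_P$ of degree less than $t$. Use the $P^2$ sets $\{v:g_v(x)=y\}$. The polynomial $g_v$ agrees with one assigned to $W$ at no more than $k(t-1)<P$ arguments. Any other argument gives the required set. ∎

If $p<m+5\cdot2^{m+1}$, take $\phi(x)=(x,0)$ and $A=I$. For each colour, use the channels $\sum_{v\in E}b_v$ with $E\in\mathcal E_{n+2}$. A voxel is active exactly when all the channels that contain it have a positive maximum. Since $p\le C$, the number of channels is at most $C(n^2/p^2)\mu$.

Otherwise, let $q$ be the largest integer such that
$$m+2^{m+1}(2q+1)\le p\qquad\text{and}\qquad q\le\lceil\sqrt n\rceil+1.$$
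Then $2\le q\le p$ and $q=\Theta(\min\{p,\sqrt n\})$. We carry out C.3 and C.4 separately for each colour, numbering its voxels $1,\dots,N$.

### C.3. Screening

The first pooling layer has a channel $\sum_{v\in E}\bar b_v(x)$ for each $E\in\mathcal A$. From the pooled values $z_E$, define
$$c_v=\min_{E\in\mathcal A:\ v\in E}\operatorname{clip}(z_E),$$
where an empty minimum is $1$. These numbers are continuous in $z$. Every active voxel has $c_v=1$.

Let $W$ be the set of voxels whose $\bar b_v$ is positive somewhere on $S$, so that $|W|\le n$. If $c_v>0$, then every member of $\mathcal A$ containing $v$ meets $W$. By Lemma 10(a), at most $2n$ voxels have $c_v>0$.

### C.4. Load Balancing

Put density $c_v+n/N$ on the interval $[v-1,v]$. Choose
$$0=\tau_0<\tau_1<\dots<\tau_{q^2+1}=N$$
to divide $[0,N]$ into pieces of equal mass. The density is bounded below, so these thresholds are continuous in $z$.

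The overlapping intervals $I_g=(\tau_{g-1},\tau_{g+1})$, for $1\le g\le q^2$, cover $(0,N)$. For a cloud in $\mathcal X_n$ the total mass is at most $3n$, so each $I_g$ has mass at most $6n/q^2$. Call $v-\frac12$ the *position* of voxel $v$. An active voxel has mass at least $1$, and at most two unit intervals straddle the ends of $I_g$. Hence $I_g$ contains at most $6n/q^2+2$ active positions.

We now describe these $q^2$ intervals using only $2q$ polynomials. For $i,j\in[q]$, let $g(i,j)=(i-1)q+j$ and define
$$R_i(t)=-(t-\tau_{(i-1)q})(t-\tau_{iq+1}),\qquad P_j(t)=-\prod_{i=1}^q(t-\tau_{g(i,j)-1})(t-\tau_{g(i,j)+1}).$$
For fixed $j$, the intervals $I_{g(i,j)}$ are disjoint because $q\ge2$. So $P_j$ is positive exactly on their union. The polynomial $R_i$ is positive exactly on $(\tau_{(i-1)q},\tau_{iq+1})$. This interval contains $I_{g(i,j)}$, and it misses $I_{g(i',j)}$ when $|i-i'|\ge2$.

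The *groups*
$$\Gamma_{ij}=\{t:R_i(t)>0,\ P_j(t)>0\}$$
therefore cover $(0,N)$, and each lies in a union of at most three intervals $I_g$. Each group contains at most
$$k=\lceil18n/q^2\rceil+6$$
active positions.

### C.5. The Rotation

For each colour, let $\theta(x)=\sum_v(v-\frac12)\bar b_v(x)$. This function is continuous, and it equals the position of $v$ wherever $b_v>0$. Let $d=2^m(2q+1)$, and let $\psi(x)\in\mathbb R^d$ list the powers $1,\theta(x),\dots,\theta(x)^{2q}$ for all colours. Set
$$\phi(x)=(x,\psi(x),0)\in\mathbb R^p .$$
The screening channels $h_0$ read the first $m$ coordinates.

Form a $d\times d$ block-diagonal matrix with one block for each colour. The rows of a block are the coefficient vectors of that colour's $R_i$ and $P_j$, followed by a zero row. The thresholds lie in $[0,N]$, so the coefficients are uniformly bounded. After division by a fixed constant $\Lambda>0$, we obtain a matrix $Z$ that is continuous in $z$ and has operator norm at most $1$.

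Consider the dilation of Halmos [18], with the sign of its second block row reversed:
$$U(Z)=\begin{pmatrix}Z&(I-ZZ^{\mathsf T})^{1/2}\\-(I-Z^{\mathsf T}Z)^{1/2}&Z^{\mathsf T}\end{pmatrix}.$$
The singular value decomposition gives $Z(I-Z^{\mathsf T}Z)^{1/2}=(I-ZZ^{\mathsf T})^{1/2}Z$, so $U(Z)$ is orthogonal. The map $U$ is continuous on the convex set of contractions and $U(I)=I$, so $\det U(Z)=1$.

Since $m+2d\le p$, we may define
$$T(z)=\operatorname{diag}\big(I_m,\ U(Z),\ I_{p-m-2d}\big)\in SO(p).$$
The vector $A\phi(x)$ begins with $x$ and $Z\psi(x)$. Its coordinates therefore include $x$ and, for every colour, all the numbers $R_i(\theta(x))/\Lambda$ and $P_j(\theta(x))/\Lambda$.

### C.6. Decoding within Groups

The final pooling layer contains a copy of every screening channel. For each colour, each $i,j\in[q]$ and each $E\in\mathcal E_k$, it also contains the channel
$$\min\Big\{R_i(\theta(x))/\Lambda,\ \ P_j(\theta(x))/\Lambda,\ \ \sum_{v\in E}b_v(x)\Big\}.\tag{5}$$
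All of these are fixed continuous functions of $A\phi(x)$. The maximum of (5) over $S$ is positive exactly when $E$ contains an active voxel whose position lies in $\Gamma_{ij}$.

Suppose $S$ and $S'$ have the same final pooled vector. The copied channels show that they have the same $z$, and hence the same groups. Suppose $v$ is active for $S$ but not for $S'$. Choose a group of its colour that contains its position, and let $W$ be the set of voxels in that group that are active for $S'$. Then $|W|\le k$ and $v\notin W$. By Lemma 10(b), some channel (5) has a positive maximum on $S$ but not on $S'$, a contradiction.

So the final pooled vector, which is continuous in $S$, determines the active voxels. Lemma 9 supplies $\gamma$.

Finally, $2+n/p^2\le k\le Cn/q^2$, and so $|\mathcal E_k|\le Ck^2\mu$. The total number of channels is
$$2^m\big(2|\mathcal A|+q^2|\mathcal E_k|\big)\le C\Big(nL+\frac{n^2}{q^2}\mu\Big)\le C'\Big(nL+\frac{n^2}{p^2}\mu\Big),$$
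where the last step uses $q=\Theta(\min\{p,\sqrt n\})$ and $\mu\le L$. ∎

## D. Proofs of Corollary 3 and Theorem 4 (Sec. 4.3)

*Proof of Corollary 3.* The lower bounds follow from Theorem 1.

For the upper bounds, use Theorem 2 with $p=\lfloor\sqrt D\rfloor$ if $D\ge m^2$. If $D<m^2$, use $p=m$. In that case the construction in C.1 and C.2 has $A=I$, so its alignment dimension is $0$. In both cases $p^2=\Theta(D+1)$, and $\mu\le L$ gives the first claim.

Under the additional hypotheses, $L\le\alpha^{-1}\log n$ and $n/p^2\ge cn^\alpha$. Thus $\mu$ is bounded in terms of $m$ and $\alpha$. Also $nL=O(n^{1+\alpha})=O(n^2/(D+1))$. This gives the second claim. ∎

*Proof of Theorem 4.* Take $\phi(x)=(x,1,0)$ and the screening layer of C.3. The set $\mathcal C$ of voxels of all colours with $c_v=1$ contains every active voxel and has at most $2^{m+1}n$ elements.

There are finitely many voxel sets of at most that size. Assign them distinct points $y_{\mathcal C}$ on the unit circle. Let $T$ rotate the last two coordinates so that $(1,0)$ goes to $y_{\mathcal C}$. On arguments that come from no cloud, let $T$ be the identity.

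Choose continuous functions $\chi_{\mathcal C}$ on $\mathbb R^2$ that equal $1$ at $y_{\mathcal C}$ and $0$ at the other assigned points. Let $h^{\mathcal C}(x)$ list the values $b_v(x)$ for $v\in\mathcal C$ in a fixed order, padded with zeros to length $2^{m+1}n$. Define the continuous map
$$h(x,y)=\Big(y,\ \sum_{\mathcal C}\chi_{\mathcal C}(y)\,h^{\mathcal C}(x)\Big).$$
The first two pooled coordinates identify $\mathcal C$, and the others then identify the active voxels. Let $\gamma$ return the value of $f$ on a chosen cloud with those active voxels. The error is at most $\epsilon/3$, and the bottleneck is $2^m|\mathcal A|+2+2^{m+1}n\le CnL$. ∎
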